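\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arcosh}{arcosh}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the Resolution Limit of Hermitian Dynamic Mode\\ Decomposition with Gaussian Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

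\begin{document}
\maketitle

\begin{abstract}
We determine how many eigenvalues of a Schr\"odinger operator are computed correctly by Hermitian Dynamic Mode Decomposition (DMD) with a large dictionary of Gaussian bumps. For arbitrary centers on a line, and tensor grids in higher dimensions, we prove that the dictionary occupies a region of phase space given by the quadrature domain of its centers. This yields a sharp energy threshold in the semiclassical limit. Below it, all eigenvalues are accurate to every order and spectral measures converge uniformly over observables. Above it, all eigenvalue errors stay bounded away from zero. In one dimension, the proportion of correct eigenvalues can be made to tend to one, at arbitrarily high thresholds, if and only if the potential is real analytic. For the harmonic oscillator, we compute this proportion for uniform grids, optimize it over tensor grids, and give explicit centers for which it tends to one in every dimension.
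\end{abstract}

\section{Introduction}

We study data-driven spectral approximation for the Schr\"odinger equation
\[
    i\hbar\,\partial_t u=\cL u,\qquad \cL=-\frac{\hbar^2}{2}\Delta+V\quad\text{on }L^2(\R^d),
\]
where $V$ is a confining potential. \textit{Hermitian Dynamic Mode Decomposition} \cite{baddoo} starts from a dictionary of $N$ functions and from $M$ samples of the action of $\cL$ on them. It returns a self-adjoint approximation of $\cL$, and hence $N$ real eigenvalues. A common dictionary consists of Gaussian bumps
\begin{equation}\label{bumps}
    \psi_a(s)=\exp\left(-\frac{|s-a|^2}{2\tau\hbar}\right),\qquad s\in\R^d,
\end{equation}
with a fixed width parameter $\tau>0$ and $N$ distinct centers $a\in\R^d$.

Boull\'e and Colbrook \cite{BC} proved that, under broad conditions, the spectral measure computed by Hermitian DMD for each fixed observable converges weakly as $M\to\infty$ and then $N\to\infty$. They illustrated this on the two-dimensional harmonic oscillator with $400$ bumps on a uniform grid, and found that the first $50$ computed eigenvalues agree well with the exact ones. Their theorem does not address this number. What determines the proportion of correct eigenvalues, and how large can it be made by moving the centers?

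This note answers these questions in the regime $\hbar\to0$, with $N$ of order $\hbar^{-d}$. For the harmonic oscillator, a dilation removes $\hbar$, so the regime describes a fixed operator and a growing number of bumps of fixed shape. In one dimension, the answer is as follows. Identify the phase plane with $\C$ through $z=x+i\tau\xi$, and inject one Planck cell of fluid at each center, letting it spread as in a Hele-Shaw cell. The fluid occupies a \textit{quadrature domain}, and this is the region that the dictionary represents (Theorem~\ref{thm_fill}). Hermitian DMD is accurate up to the first energy at which the classical energy surface leaves this region, and inaccurate from then on (Theorem~\ref{thm_threshold}). Choosing the centers thus becomes an inverse free boundary problem. We solve it for analytic potentials and sufficiently narrow bumps, and show that it has no solution if analyticity fails in the well (Theorem~\ref{thm_analytic}). For the oscillator, tensor grids resolve at most a proportion $1/d!$ of the eigenvalues, whereas an explicit set of centers resolves a proportion tending to one (Theorem~\ref{thm_oscillator}).

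Several lines of earlier work are relevant. Proportions of accurate eigenvalues have been studied for polynomial spectral methods \cite{WT} and finite elements \cite{zhang}. For DMD, residuals certify eigenvalues a posteriori \cite{CT} and can guide dictionary learning \cite{coote}. In chemistry, Gaussian bases have long been designed by semiclassical heuristics and numerical experiment \cite{DH,HL,PL,ST}. In particular, Hamilton and Light \cite{HL} take the density of centers proportional to the classical momentum, and Shimshovitz and Tannor \cite{ST} report one basis function per eigenstate in the classical limit, using a periodized lattice of phase-space Gaussians. Platte and Driscoll \cite{PD} apply potential theory to interpolation by equispaced Gaussians. Cunden, Ligab\`o and Susca \cite{CLS} find semiclassical limits of the symbols of truncated operators, under hypotheses that they verify for spectral projections. To our knowledge, none of these works identifies the region, the threshold, or the optimal centers for \eqref{bumps}.

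We also borrow several tools. The proof of Lemma~\ref{lem_distance} adapts Berman's envelope bound for partial Bergman kernels \cite{berman}; see also \cite[Prop.~2.13]{RS}, and \cite{RWN} for the link with Hele-Shaw flow. We use the classical theory of quadrature domains and Schwarz functions \cite{davis,GS,sakai}, in which the two explicit planar domains of Section~\ref{sec_design} are known examples. Related limit shapes occur for non-intersecting Brownian bridges \cite{matytsin}.

Section~\ref{sec_prelim} collects preliminaries. Section~\ref{sec_region} identifies the region occupied by a dictionary, and Section~\ref{sec_threshold} proves the threshold theorem. We optimize the centers in Section~\ref{sec_design} and return to the experiment of \cite{BC} in Section~\ref{sec_example}.

\section{Preliminaries}\label{sec_prelim}

Throughout, $0<\hbar\le1$ and limits are taken as $\hbar\to0$, possibly along a sequence. The constants $c,C>0$ do not depend on $\hbar$, and $O(\hbar^\infty)$ means $O(\hbar^j)$ for every $j$. We write $|\Omega|$ for the Lebesgue measure of a set $\Omega$.

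\subsection{Hermitian DMD for Schr\"odinger operators}

The following assumption is in force for the whole paper.

\begin{assumption}\label{assump}
The potential $V$ is smooth and nonnegative. For some $m\ge2$, it satisfies $V(x)\ge c|x|^m$ for large $|x|$, and $|\partial^\alpha V(x)|\le C_\alpha(1+|x|)^{m-1}$ for all $\alpha\ne0$.
\end{assumption}

Then $\cL$ is self-adjoint with eigenvalues $0\le E_1\le E_2\le\cdots$ and no other spectrum. We denote points of phase space by $\zeta=(x,\xi)\in\R^{2d}$ and the classical energy by $p(\zeta)=|\xi|^2/2+V(x)$. The level sets of $p$ are null by Fubini's theorem, and Weyl's law \cite[Thm.~6.8]{zworski} states that
\begin{equation}\label{weyl}
    (2\pi\hbar)^d\,\#\{k:E_k\le E\}\to|\{p\le E\}|.
\end{equation}

Let $\cV_N$ be the span of the dictionary and $\cP$ the orthogonal projection onto it. Hermitian DMD forms the matrix $\mathbf{G}^{-1}(\mathbf{A}+\mathbf{A}^*)/2$, where $\mathbf{G}$ and $\mathbf{A}$ are $M$-point quadrature approximations of $\langle\psi_b,\psi_a\rangle$ and $\langle\cL\psi_b,\psi_a\rangle$ \cite[Sec.~3]{BC}. As in \cite{BC}, we assume that the quadrature converges and let $M\to\infty$ first. The limiting matrix represents the finite section
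\[
    \cL_N=\cP\cL|_{\cV_N}.
\]
Its eigenvalues $\lambda_1\le\dots\le\lambda_N$ satisfy $\lambda_k\ge E_k$ by the min--max principle. For $g\in L^2(\R^d)$, we write $\mu_g$ for the spectral measure of $\cL$ with respect to $g$, and $\mu_{g,N}$ for that of $\cL_N$ with respect to $\cP g$.

\subsection{Coherent states}

The coherent state at $\zeta=(x,\xi)$ is the unit vector $\varphi_\zeta(s)=(\pi\tau\hbar)^{-d/4}e^{i\xi\cdot s/\hbar}\psi_x(s)$. These states resolve the identity:
\begin{equation}\label{resolution}
    g=(2\pi\hbar)^{-d}\int_{\R^{2d}}\langle g,\varphi_\zeta\rangle\varphi_\zeta\dd\zeta,\qquad g\in L^2(\R^d).
\end{equation}
When $d=1$, we put $\eps=2\tau\hbar$ and $z=x+iy$ with $y=\tau\xi$. The Bargmann transform of $\overline g$ is the entire function
\[
    F_g(z)=(\pi\tau\hbar)^{-1/4}\int_\R\overline{g(s)}\,e^{(-s^2+2sz-z^2/2)/\eps}\dd s.
\]
Completing the square shows that $F_{\psi_a}$ is a multiple of $e^{az/\eps}$, and that
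\begin{equation}\label{bargmann}
    |\langle g,\varphi_\zeta\rangle|^2=|F_g(z)|^2e^{-|z|^2/\eps}.
\end{equation}

\subsection{Quadrature domains}

The letter $\nu$ always denotes a nonzero finite positive measure with compact support in $\R\subset\C$. A locally integrable function $v:\C\to[0,\infty]$ is \textit{admissible} for $\nu$ if $|z|^2-v$ is subharmonic and
\[
    \tfrac14\Delta v\le1-\pi\nu
\]
in the sense of distributions. We use the basic theorem of partial balayage \cite{GS,GSj}: there is a pointwise smallest admissible function $u_\nu$, the set $D_\nu=\{u_\nu>0\}$ is open and bounded, and
\begin{equation}\label{structure}
    \tfrac14\Delta u_\nu=\one_{D_\nu}-\pi\nu.
\end{equation}
For a general planar measure, \eqref{structure} has the extra term $\pi\nu|_{\C\setminus D_\nu}$. That term is dominated by area measure, so it vanishes here. The set $D_\nu$ is the quadrature domain of $\nu$. We transfer it to phase space by setting
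\begin{equation}\label{area}
    \Omega_\nu=\{(x,\xi):x+i\tau\xi\in D_\nu\},\qquad\text{so that}\qquad|\Omega_\nu|=\pi\nu(\R)/\tau
\end{equation}
by \eqref{structure}. For $D\subset\C$, we write $D^+=D\cap\{y>0\}$.

We call a nonempty bounded open set $\Omega\subset\R^{2d}$ \textit{regular} if it has two properties. First, $(x,\xi)\in\Omega$ implies $(x,\theta\xi)\in\Omega$ for $0\le\theta\le1$. Second, every open set that meets the complement $\Omega^c$ meets it in positive measure. Products of regular sets are regular.

\begin{lemma}\label{lem_domain}
\begin{enumerate}
    \item Every point of $D_\nu$ lies at distance less than $\sqrt{\nu(\R)}$ from the support of $\nu$.
    \item If $v\ge0$ is continuous, has compact support, and satisfies $\frac14\Delta v=\one_{\{v>0\}}-\pi\nu$, then $v=u_\nu$.
    \item The set $\Omega_\nu$ is regular, and it determines $\nu$.
\end{enumerate}
\end{lemma}

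\begin{proof}
(a) Let $\rho=\nu(\R)$. Set $v_0=|z|^2-\rho-\rho\log(|z|^2/\rho)$ for $|z|^2<\rho$, and $v_0=0$ elsewhere. Then $v_0\ge0$ and $\frac14\Delta v_0\le1-\pi\rho\delta_0$. Hence $\rho^{-1}v_0*\nu$ is admissible and dominates $u_\nu$.

(b) Minimality gives $u_\nu\le v$. On $\{v>0\}$, the function $v-u_\nu$ is subharmonic and at most $v$, which vanishes on the boundary. The maximum principle gives $v\le u_\nu$.

(c) Write $u=u_\nu$ and $D=D_\nu$. Since $u$ has compact support, \eqref{structure} gives
\begin{equation}\label{potential}
    u(z)=\frac1\pi\int_D\log|z-w|^2\dd A(w)-\int\log|z-a|^2\dd\nu(a),
\end{equation}
where $\mathrm{d}A$ is area measure. By uniqueness, $u$ is even in $y$. The first term in \eqref{potential} is therefore even in $y$, and it is $C^1$. The second, with its sign, decreases in $y>0$. Thus $\partial_yu$ is continuous on $\{y>0\}$ and has nonpositive upper limits on $\R$. It is harmonic on $D^+$ and vanishes on $\{y>0\}\setminus D$, where $u$ is minimal. Hence $\partial_yu\le0$ on $\{y>0\}$. The inequality is strict on $D^+$, since otherwise $u$ would be constant on a vertical segment from a point of $D^+$ up to $\partial D$. Also, $u(x+iy)\to u(x)$ as $y\downarrow0$ by monotone convergence. This proves the first property.

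Consequently, an open set that meets $D^c$ contains a disc $B$ that avoids $\R$ and is centered in $D^c$. We may assume that $B\subset\{y>0\}$. If $|B\setminus D|=0$, then $\partial_yu$ is harmonic on $B$ and attains its maximum $0$ at the center. It then vanishes on $B$, contradicting strictness. This proves the second property.

Finally, if $D_\nu=D_{\nu'}$, then $u_\nu-u_{\nu'}$ is harmonic off $\R$ and has compact support. It therefore vanishes off $\R$, and \eqref{structure} gives $\nu=\nu'$.
\end{proof}

We also need a compactness theorem \cite[Thm.~4.1.9]{hormander}. Let $(S_n)$ be subharmonic functions on $\C$ that are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\mathrm{loc}}$ to a subharmonic function $S$, and along it
\begin{equation}\label{hartogs}
    \limsup_n\,\sup_K(S_n-f)\le\sup_K(S-f)
\end{equation}
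for every compact set $K$ and continuous function $f$.

\section{The phase-space region of a Gaussian dictionary}\label{sec_region}

Every bump in \eqref{bumps} has zero mean momentum, but linear combinations of bumps can oscillate. The following definition describes which positions and momenta they reach.

\begin{definition}
A family of dictionaries, indexed by $\hbar$, \emph{fills} a regular set $\Omega\subset\R^{2d}$ if:
\begin{enumerate}[label=\textup{(F\arabic*)}]
    \item for each compact $K\subset\Omega$, there is $c>0$ with $\sup_{\zeta\in K}\|(I-\cP)\varphi_\zeta\|=O(e^{-c/\hbar})$;
    \item $(2\pi\hbar)^dN\to|\Omega|$;
    \item $\|\cP\varphi_\zeta\|\le Ce^{-c|\zeta|^2}$ for all $\zeta$ and all small $\hbar$.
\end{enumerate}
\end{definition}

The link with quadrature domains comes from an inequality that holds for every finite dictionary.

\begin{lemma}\label{lem_distance}
Let $d=1$, let $a_1,\dots,a_N$ be the centers, and put $\nu_\hbar=\eps\sum_j\delta_{a_j}$. Then
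\[
    \|(I-\cP)\varphi_\zeta\|^2\le\exp\left(-u_{\nu_\hbar}(x+i\tau\xi)/\eps\right),\qquad\zeta\in\R^2.
\]
\end{lemma}

\begin{proof}
Let $g$ be a unit vector orthogonal to $\cV_N$. By \eqref{resolution} and \eqref{bargmann}, the function $F_g$ is not identically zero, it vanishes at each $a_j$, and
\[
    v(z)=|z|^2-\eps\log|F_g(z)|^2=-\eps\log|\langle g,\varphi_\zeta\rangle|^2\ge0.
\]
Since $\frac14\Delta\log|F_g|^2\ge\pi\sum_j\delta_{a_j}$, the function $v$ is admissible for $\nu_\hbar$. Hence $v\ge u_{\nu_\hbar}$. Taking the supremum over $g$ proves the claim.
\end{proof}

We say that sets of centers in $\R$ have \textit{limiting measure} $\nu$ if they lie in a fixed bounded interval and $\nu_\hbar\to\nu$ weakly. Every $\nu$ arises in this way. No separation is required, and any bounded family with $N$ of order $1/\hbar$ has a limiting measure along a subsequence.

\begin{theorem}\label{thm_fill}
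Suppose that the centers form a tensor grid whose $d$ factors have limiting measures $\nu_1,\dots,\nu_d$. Then the dictionaries fill $\Omega_{\nu_1}\times\dots\times\Omega_{\nu_d}$.
\end{theorem}

\begin{proof}
Both $N$ and $\|\cP\varphi_\zeta\|$ factor over the coordinates, so we may take $d=1$ and write $\nu=\nu_1$. Property (F2) follows from \eqref{area} and $\eps N\to\nu(\R)$.

For (F1), consider the subharmonic functions $S_\hbar=|z|^2-u_{\nu_\hbar}$. They are at most $|z|^2$, with equality outside a fixed disc by Lemma~\ref{lem_domain}(a). Any sequence $\hbar\to0$ therefore has a subsequence along which $S_\hbar$ converges to a subharmonic function $S$. Passing to the limit in distributions shows that $|z|^2-S$ is admissible for $\nu$, and hence at least $u_\nu$. For compact $K\subset D_\nu$, we deduce from \eqref{hartogs} and lower semicontinuity that
\[
    \liminf_{\hbar\to0}\,\inf_Ku_{\nu_\hbar}\ge\inf_Ku_\nu>0.
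\]
Lemma~\ref{lem_distance} now gives (F1).

For (F3), let $g\in\cV_N$ be a unit vector and suppose that $|a_j|\le R$. Define $F_0=F_g$ and $F_k=\eps F_{k-1}'-a_kF_{k-1}$. Since $F_g$ is a combination of the functions $e^{a_jz/\eps}$, we have $F_N=0$. Applying Gr\"onwall's inequality to this linear system along rays gives
\[
    |F_g(z)|\le e^{(R+1)|z|/\eps}\max_{k<N}|F_k(0)|.
\]
By \eqref{bargmann} and Cauchy's estimate on the unit circle, $|\eps^jF_g^{(j)}(0)|\le(\eps N)^je^{1/(2\eps)}$ for $j\le N$. Thus $|F_k(0)|\le(R+\eps N)^ke^{1/(2\eps)}\le e^{C/\eps}$, because $\eps N$ is bounded. Taking the supremum over $g$ yields
\[
    \|\cP\varphi_\zeta\|\le\min\left\{1,\ \exp\left(\frac{C+(R+1)|z|-|z|^2/2}{\eps}\right)\right\},
\]
which implies (F3) since $\eps\le2\tau$.
\end{proof}

\begin{remark}
For $d\ge2$, the density of the centers does not determine the region. Uniform grids of sizes $2n\times2n$ and $4n\times n$ on the same square, with $\hbar=1/n$, have the same limiting density. They fill different regions by Lemma~\ref{lem_domain}(c).
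\end{remark}

\section{A sharp threshold for convergence}\label{sec_threshold}

In this section, the dictionaries are only assumed to fill a regular set $\Omega$. We define their \textit{threshold} and \textit{efficiency} by
\[
    E_*=\min_{\zeta\notin\Omega}p(\zeta),\qquad\eta=\frac{|\{p<E_*\}|}{|\Omega|}\in[0,1].
\]

\subsection{Approximation of spectral subspaces}

We begin with a standard estimate, which says that coherent states are concentrated in energy.

\begin{lemma}\label{lem_moments}
For every $j\ge1$ and $\zeta\in\R^{2d}$,
\begin{equation}\label{moments}
    \|(\cL-p(\zeta))^j\varphi_\zeta\|\le C_j\hbar^{j/2}(1+p(\zeta))^{j(1-1/m)}.
\end{equation}
If $V(x)=|x|^2/2$, the left side is also at most $\big(C\sqrt{\hbar jp(\zeta)}+C\hbar j\big)^j$, with $C$ independent of $j$.
\end{lemma}

\begin{proof}
The unitary map $(U\phi)(s)=\hbar^{-d/4}e^{i\xi\cdot s/\hbar}\phi((s-x)/\sqrt\hbar)$ sends a fixed Gaussian $\phi_0$ to $\varphi_\zeta$, and
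\[
    U^*(\cL-p(\zeta))U=\sqrt\hbar\left(-i\xi\cdot\nabla-\frac{\sqrt\hbar}2\Delta+W\right),\qquad W(s)=\frac{V(x+\sqrt\hbar s)-V(x)}{\sqrt\hbar}.
\]
Assumption~\ref{assump} gives $|\partial^\alpha W(s)|\le C_\alpha(1+|x|)^{m-1}(1+|s|)^m$ for all $\alpha$, and $|\xi|+(1+|x|)^{m-1}\le C(1+p(\zeta))^{1-1/m}$. Applying the operator $j$ times to $\phi_0$ proves \eqref{moments}.

For the oscillator, $W=x\cdot s+\sqrt\hbar|s|^2/2$. Every function arising in these $j$ applications is $\phi_0$ times a polynomial of degree at most $2j$. By the Hermite recurrence relations, $s_i$ and $\partial_i$ have norm at most $C\sqrt j$ on such functions. The second bound follows.
\end{proof}

\begin{lemma}\label{lem_subspace}
We have $\|\cL\cP\|=O(\hbar^{-d})$. If $E<E_*$ and $\Pi$ is the spectral projection of $\cL$ for $(-\infty,E]$, then $\|(I-\cP)\Pi\|=O(\hbar^\infty)$. For the oscillator, $\|(I-\cP)\Pi\|=O(e^{-c/\hbar})$.
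\end{lemma}

\begin{proof}
By \eqref{moments}, $\|\cL\varphi_\zeta\|\le C(1+p(\zeta))$, which grows polynomially. For $g\in\cV_N$, property (F3) allows us to apply the closed operator $\cL$ under the integral in \eqref{resolution}. This gives the first bound.

For the other bounds, we may assume that $E\ge0$. By \eqref{resolution},
\[
    \|(I-\cP)\Pi\|\le(2\pi\hbar)^{-d}\int\|(I-\cP)\varphi_\zeta\|\,\|\Pi\varphi_\zeta\|\dd\zeta.
\]
Fix $E'\in(E,E_*)$. The set $\{p\le E'\}$ is a compact subset of $\Omega$, so its contribution is exponentially small by (F1). On $\{p>E'\}$, the spectral theorem and \eqref{moments} give
\[
    \|\Pi\varphi_\zeta\|\le\frac{\|(\cL-p(\zeta))^j\varphi_\zeta\|}{(p(\zeta)-E)^j}\le C_j\hbar^{j/2}(1+p(\zeta))^{-j/m}.
\]
This is integrable for all large $j$, so the contribution is $O(\hbar^\infty)$. For the oscillator, use the second bound of Lemma~\ref{lem_moments} with $j=\lfloor\theta p(\zeta)/\hbar\rfloor$. Since $p-E\ge(1-E/E')p$, a sufficiently small fixed $\theta>0$ gives $\|\Pi\varphi_\zeta\|\le e^{-j}\le e^{1-\theta p(\zeta)/\hbar}$.
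\end{proof}

\subsection{The threshold theorem}

\begin{theorem}[Resolution limit of Hermitian DMD]\label{thm_threshold}
Suppose that Assumption~\ref{assump} holds and that the dictionaries fill $\Omega$.
\begin{enumerate}
    \item Let $E<E_*$. For small $\hbar$, every $k$ with $E_k\le E$ satisfies $k\le N$, and
    \[
        \max_{E_k\le E}(\lambda_k-E_k)=O(\hbar^\infty).
    \]
    For $V(x)=|x|^2/2$, the error is $O(e^{-c/\hbar})$.
    \item Let $E>E_*$. There is $c>0$ such that, for small $\hbar$, we have $\lambda_k-E_k\ge c$ for every $k\le N$ with $E_k\ge E$.
    \item For every bounded continuous function $f$ on $\R$,
    \[
        \frac1N\sum_{k=1}^Nf(\lambda_k)\to\frac1{|\Omega|}\int_\Omega f(p(\zeta))\dd\zeta.
    \]
    \item A continuous function $f$ with compact support satisfies
    \[
        \sup_{\|g\|=1}\left|\int_\R f\dd\mu_{g,N}-\int_\R f\dd\mu_g\right|\to0
    \]
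    if and only if it vanishes on $[E_*,\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a), (b) and \eqref{weyl}, the proportion of indices $k\le N$ with $\lambda_k-E_k\le\hbar^q$ tends to $\eta$, for every $q>0$. The efficiency is therefore the proportion of correct eigenvalues, and it does not depend on the choice of $q$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_threshold}]
The idea is that (F1) supplies all the states inside $\Omega$, while (F2) leaves no dimensions for the states outside. We use $\Pi$ as in Lemma~\ref{lem_subspace} and put $\delta=\|(I-\cP)\Pi\|$.

\emph{Part (a).} Once $\delta<1$, the projection $\cP$ is injective on the range of $\Pi$, so $k\le N$. Let $g$ be a unit vector in the span of the first $k$ eigenfunctions of $\cL$, and put $r=(I-\cP)g$. Then $\|\cP g\|^2\ge1-\delta^2$ and
\[
    \langle\cL\cP g,\cP g\rangle=\langle g,\cL g\rangle-\langle r,\cL g\rangle-\langle\cL\cP g,r\rangle\le E_k+(E+\|\cL\cP\|)\delta.
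\]
The min--max principle and Lemma~\ref{lem_subspace} give the claim.

\emph{Part (c).} Computing the trace of $f(\cL_N)\cP$ with \eqref{resolution}, we find
\begin{equation}\label{trace}
    (2\pi\hbar)^d\sum_{k=1}^Nf(\lambda_k)=\int_{\R^{2d}}\int_\R f\dd\mu_{\varphi_\zeta,N}\dd\zeta.
\end{equation}
The case $f=1$, together with (F1) and (F2), shows that
\begin{equation}\label{outside}
    \int_{\Omega^c}\|\cP\varphi_\zeta\|^2\dd\zeta\to0.
\end{equation}
For fixed $\zeta\in\Omega$, property (F1) and the two lemmas give
\[
    (\cL_N-p(\zeta))\cP\varphi_\zeta=\cP(\cL-p(\zeta))\varphi_\zeta-\cP\cL(I-\cP)\varphi_\zeta\to0.
\]
Hence $\mu_{\varphi_\zeta,N}$ converges weakly to the unit mass at $p(\zeta)$. We conclude from \eqref{trace}, \eqref{outside} and dominated convergence on $\Omega$.

\emph{Part (b).} Put $\Lambda(s)=|\{p\le s\}|$ and $\Lambda_\Omega(s)=|\Omega\cap\{p\le s\}|$. By \eqref{weyl} and (c), these are the limits of $(2\pi\hbar)^d$ times the counting functions of the $E_k$ and the $\lambda_k$. The convergence is locally uniform, since the functions are monotone and the limits are continuous. Regularity of $\Omega$ gives $\gamma=\Lambda(E)-\Lambda_\Omega(E)>0$, and $\Lambda-\Lambda_\Omega\ge\gamma$ on $[E,\infty)$. Choose $c>0$ with $\Lambda_\Omega(s+c)\le\Lambda_\Omega(s)+\gamma/2$ for all $s$.

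Suppose that $k\le N$, $E_k\ge E$ and $\lambda_k\le E_k+c$. Such $E_k$ are bounded, by (F2) and \eqref{weyl}. From $\#\{j:E_j<E_k\}<k\le\#\{j:\lambda_j\le E_k+c\}$, we obtain
\[
    \Lambda(E_k)\le\Lambda_\Omega(E_k+c)+o(1)\le\Lambda(E_k)-\gamma/2+o(1),
\]
uniformly in $k$. This is impossible for small $\hbar$.

\emph{Part (d).} Suppose that $f$ vanishes on $[E_*,\infty)$. We show that $\|f(\cL_N)\cP-f(\cL)\|\to0$. By uniform approximation, we may take $f$ smooth with compact support in $(-\infty,E']$, where $E'<E<E_*$. We have
\[
    \|(\cL_N\cP-\cP\cL)\Pi\|=\|\cP\cL(I-\cP)\Pi\|\le\|\cL\cP\|\delta.
\]
Duhamel's formula gives $\|(e^{it\cL_N}\cP-\cP e^{it\cL})\Pi\|\le|t|\|\cL\cP\|\delta$. Since $f(\cL)=\Pi f(\cL)\Pi$, Fourier inversion yields $f(\cL_N)\cP\Pi=f(\cL)+O(\hbar^\infty)$.

Next, let $v$ be a unit eigenvector of $\cL_N$ with eigenvalue $\lambda\le E'$. Its residual $r=(\cL-\lambda)v=(I-\cP)\cL v$ is orthogonal to $\cV_N$, so
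\[
    (E-E')\|(I-\Pi)v\|^2\le\langle r,(I-\Pi)v\rangle=-\langle r,(I-\cP)\Pi v\rangle\le\|\cL\cP\|\delta.
\]
Summing over at most $N=O(\hbar^{-d})$ eigenvectors gives $f(\cL_N)\cP(I-\Pi)=O(\hbar^\infty)$, as required.

Conversely, suppose that $f(E)\ne0$ for some $E\ge E_*$. The first property of regular sets implies that $p(\Omega^c)=[E_*,\infty)$. By the second, the bounded open set $\{|f\circ p|>|f(E)|/2\}$ meets $\Omega^c$ in positive measure. By \eqref{outside}, it contains points $\zeta_\hbar$ with $\|\cP\varphi_{\zeta_\hbar}\|\to0$. For $g=\varphi_{\zeta_\hbar}$, we then have $\int f\dd\mu_{g,N}\to0$, whereas $\int f\dd\mu_g=f(p(\zeta_\hbar))+o(1)$ by \eqref{moments}.
\end{proof}

\section{Optimal dictionaries}\label{sec_design}

An open set containing a point with $p\ge E_*$ also contains a ball on which $p>E_*$. Hence $\eta=1$ if and only if $\Omega=\{p<E_*\}$. To achieve this, we must recover the centers from a prescribed region.

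\subsection{From the region to the centers}

The following lemma uses the classical device of a Schwarz function \cite{davis}.

\begin{lemma}\label{lem_schwarz}
Let $D=\{x+iy:\alpha<x<\beta,\ |y|<b(x)\}$, where $b$ is continuous on $[\alpha,\beta]$, zero at the endpoints, and positive and smooth in between. Let $\Gamma$ be the graph of $b$ over $(\alpha,\beta)$. Suppose that $S$ is holomorphic on $D^+$, extends continuously to $\Gamma$ with $S(z)=\bar z$ there, and has bounded nonpositive imaginary part. Then $D=D_\nu$, where
\[
    \mathrm{d}\nu(x)=-\pi^{-1}\im S(x+i0)\,\one_{(\alpha,\beta)}(x)\dd x,
\]
and $u_\nu$ is continuous.
\end{lemma}

\begin{proof}
The harmonic function $\im(S+z)$ vanishes on $\Gamma$ and has nonpositive upper limits on $[\alpha,\beta]$. It is not identically zero, since $S+z=2x$ is not constant on $\Gamma$. Hence it is negative on $D^+$.

The Cauchy transform $C_D(z)=\pi^{-1}\int_D(z-w)^{-1}\dd A(w)$ is bounded, continuous, real on $\R$, and satisfies $\partial_{\bar z}C_D=\one_D$. On the upper half-plane, define
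\[
    G=C_D+(S-\bar z)\one_{D^+}.
\]
This function is continuous and holomorphic off $\Gamma$, hence holomorphic. Its imaginary part $\im C_D+\im(S+z)\one_{D^+}$ is bounded and has nonpositive upper limits on $\R$. Moreover, $zG(z)\to|D|/\pi$ at infinity. Thus $\im G\le0$, and the Herglotz representation gives $G(z)=\int(z-a)^{-1}\dd\nu(a)$, where $\nu$ has mass $|D|/\pi$ and the stated bounded density.

Let $v$ be the right side of \eqref{potential} for this $D$ and $\nu$. It is continuous, even in $y$, and tends to zero at infinity. For $y>0$, we have $\partial_zv=C_D-G$, and so
\[
    \partial_yv=2\im(S+z)\one_{D^+}.
\]
Integrating down vertical lines shows that $v\ge0$ and $\{v>0\}=D$. Lemma~\ref{lem_domain}(b) gives $v=u_\nu$.
\end{proof}

As a first application, we obtain the region filled by equispaced centers.

\begin{lemma}\label{lem_uniform}
Let $\nu$ have constant density $\kappa$ on $[-L,L]$, and put $t=L/\kappa$. Then
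\[
    D_\nu=\{x+iy:\ |y|<\pi\kappa/2,\ \cosh(x/\kappa)<e^t\cos(y/\kappa)\}.
\]
\end{lemma}

\begin{proof}
In terms of $w=e^{z/\kappa}$, the boundary of this set satisfies $w\bar w+1=e^t(w+\bar w)$. Equivalently, $\bar w=T(w)$, where $T(w)=(e^tw-1)/(w-e^t)$. The map $T$ sends the upper half-plane to the lower one, and on $\R$ it is negative exactly on $(e^{-t},e^t)$. Apply Lemma~\ref{lem_schwarz} to $S(z)=\kappa\log T(e^{z/\kappa})$, with the principal logarithm.
\end{proof}

\subsection{Efficiency one and analytic potentials}

\begin{theorem}\label{thm_analytic}
Let $d=1$ and $E>\min V$.
\begin{enumerate}
    \item Suppose that $V$ is real analytic and that $E$ is not a critical value of $V$. For every sufficiently small $\tau$, exactly one limiting measure has threshold $E$ and efficiency one.
    \item Suppose that $V$ is not real analytic on $\{V<E\}$. For every fixed $\tau$, the efficiencies of all limiting measures with threshold $E$ are bounded away from one.
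\end{enumerate}
In particular, there are choices of $\tau$ and $\nu$ with efficiency one and arbitrarily high threshold if and only if $V$ is real analytic on $\R$.
\end{theorem}

\begin{proof}
(a) The idea is to continue the classical orbit to complex positions and momenta until $x+i\tau\xi$ becomes real. The set $\{V<E\}$ is a finite union of intervals with disjoint closures. We apply Lemma~\ref{lem_schwarz} over each of them, and Lemma~\ref{lem_domain}(b) allows us to add the resulting measures. Uniqueness follows from Lemma~\ref{lem_domain}(c).

Fix one interval $(\alpha,\beta)=(x_0-r,x_0+r)$, and let $D$ and $\Gamma$ correspond to $b=\tau\sqrt{2(E-V)}$. Write $2(E-V(x))=(x-\alpha)(\beta-x)q(x)^2$, where $q$ is analytic and positive on $[\alpha,\beta]$. For $\omega=\theta+it$, with $0\le\theta\le\pi$ and $0\le t\le t_0$ for some small $t_0$, set
\[
    X=x_0+r\cos\omega,\qquad\Xi=rq(X)\sin\omega,\qquad Z_\pm=X\pm i\tau\Xi.
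\]
The function $\re\Xi$ vanishes for $\theta\in\{0,\pi\}$. Hence $\re\Xi=rQ(\theta,t)\sin\theta$ with $Q$ smooth, and $Q(\theta,0)=q(x_0+r\cos\theta)>0$. We shrink $t_0$ so that $Q>0$ throughout. Then
\begin{equation}\label{imZ}
    \im Z_\pm=r(\pm\tau Q-\sinh t)\sin\theta.
\end{equation}
For small $\tau$, the function $\tau Q-\sinh t$ has negative derivative in $t$ and a unique zero $t_\tau(\theta)\in(0,t_0)$, which is smooth in $\theta$. Let
\[
    B=\{\theta+it:0<\theta<\pi,\ 0<t<t_\tau(\theta)\}.
\]

The map $Z_+$ takes the bottom side of $B$ along $\Gamma$ from $\beta$ to $\alpha$, and takes the other three sides into $\R$. By the argument principle, it assumes each value in $D^+$ exactly once in $B$, and no value outside $D^+\cup\Gamma\cup\R$. Since it is open, it maps $B$ conformally onto $D^+$.

Put $S=Z_-\circ Z_+^{-1}$. This function is bounded, and $\im S<0$ by \eqref{imZ}. As $z$ approaches a point of $\Gamma$, the points $Z_+^{-1}(z)$ can accumulate only on the bottom side, where $Z_-=\overline{Z_+}$. Lemma~\ref{lem_schwarz} therefore applies. It also identifies the optimal measure:
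\begin{equation}\label{recipe}
    \frac{\mathrm{d}\nu}{\mathrm{d}x}=\frac{2\tau}\pi\re\Xi(\omega)\quad\text{at}\quad x=Z_+(\omega),\qquad\omega=\theta+it_\tau(\theta),
\end{equation}
with density zero elsewhere.

(b) Let $D=\{x+i\tau\xi:p(x,\xi)<E\}$. Suppose that measures $\nu_n$ have threshold $E$ and efficiencies tending to one. Then $D\subset D_{\nu_n}$ and $|D_{\nu_n}\setminus D|\to0$. The masses are bounded by \eqref{area}, so Lemma~\ref{lem_domain}(a) shows that all the $u_{\nu_n}$ vanish outside a fixed horizontal strip. By compactness, a subsequence converges in $L^1_{\mathrm{loc}}$ to a function $u$. This function vanishes almost everywhere outside $D$ and satisfies $\frac14\Delta u=\one_D$ on $\{y>0\}$, where it is therefore $C^1$.

Fix a component $(\alpha,\beta)$ of $\{V<E\}$. Let $\Gamma$ be the graph of $b=\tau\sqrt{2(E-V)}$ over it, and let $J$ be the Jordan domain between $\Gamma$ and $\R$. Since $\nabla u=0$ on $\Gamma$, the function $S=\bar z-\partial_zu$ is holomorphic on $J$, continuous up to $\Gamma$, and equal to $\bar z$ there.

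We finish with a classical reflection argument. Let $\phi$ map the upper half-plane conformally onto $J$, with its continuous extension taking $(-1,1)$ onto $\Gamma$. The formula $\phi(\bar w)=\overline{S(\phi(w))}$ continues $\phi$ holomorphically across $(-1,1)$. If $\phi'(w_0)=0$ for some $w_0\in(-1,1)$, then $J$ would subtend an angle of at least $2\pi$ at $\phi(w_0)$, which is impossible for a smooth graph. So $\phi$ is a regular analytic parametrization of $\Gamma$. The tangent to $\Gamma$ is never vertical, and hence $b$ is analytic. Thus $V=E-b^2/(2\tau^2)$ is analytic on every component of $\{V<E\}$, a contradiction.

The last statement follows from (a), (b) and Sard's theorem.
\end{proof}

\begin{remark}
As $\tau\to0$, the density \eqref{recipe} is asymptotic to $(2\tau/\pi)\sqrt{2(E-V(x))}$ on $\{V<E\}$. This is the placement rule of Hamilton and Light \cite{HL}, and \eqref{recipe} is its exact replacement for bumps of a common width $\tau>0$.
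\end{remark}

\subsection{The harmonic oscillator}

For the operator used in \cite{BC}, the results are explicit in every dimension.

\begin{theorem}\label{thm_oscillator}
Let $V(x)=|x|^2/2$ on $\R^d$.
\begin{enumerate}
    \item For the uniform grid of $n^d$ centers in $[-L,L]^d$, with $\hbar=1/n$ and $t=L^2/\tau$,
    \begin{equation}\label{uniform_formula}
        E_*=\frac1{2t}\min\left\{\tau\arcosh^2(e^t),\ \frac1\tau\arccos^2(e^{-t})\right\},\qquad\eta=\frac{E_*^d}{d!}.
    \end{equation}
    \item The largest efficiency among the tensor grids of Theorem~\ref{thm_fill} is $\min\{1,1/\tau\}^d/d!$. For $\tau<1$, it is attained with threshold $E>0$ when each factor has the limiting measure
    \begin{equation}\label{semicircle}
        \mathrm{d}\nu_E(x)=\frac{2\tau}{\pi(1-\tau^2)}\sqrt{\big(2E(1-\tau^2)-x^2\big)_+}\dd x.
    \end{equation}
    \item Let $\tau<1$, $E>0$ and $b_j=\sqrt{2(1-\tau^2)j}\,\cos j$ for $j\ge1$. The dictionaries with centers
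    \[
        \sqrt\hbar\,(b_{j_1},\dots,b_{j_d}),\qquad j_1+\dots+j_d\le E/\hbar,
    \]
    fill the ball $\{p<E\}$. They have threshold $E$ and efficiency one.
\end{enumerate}
\end{theorem}

\begin{proof}
We use that $|\{p<E\}|=(2\pi E)^d/d!$, and that the threshold of a product region is the smallest threshold of its factors.

(a) Each factor has density $\kappa=\tau/L$ on $[-L,L]$ and area $|\Omega_\nu|=2\pi$. Since $0\in\Omega_\nu$, its threshold is the minimum of $(x^2+\xi^2)/2$ on $\partial\Omega_\nu$. Put $X=Lx/\tau$ and $Y=L\xi$. By Lemma~\ref{lem_uniform}, the boundary in the first quadrant is
\[
    \log\cosh X=\sigma,\qquad-\log\cos Y=t-\sigma,\qquad0\le\sigma\le t.
\]
Along it, $L^2(x^2+\xi^2)=\tau^2X^2+Y^2$ has derivative $2(\tau^2-\varrho)X\coth X$, where $\varrho=Y\cot Y/(X\coth X)$. Differentiating once more gives
\[
    \frac{\mathrm{d}\log\varrho}{\mathrm{d}\sigma}=h(Y)-h(iX),\qquad h(w)=\frac1{\sin^2w}-\frac{\cot w}w=\sum_{k\ge1}\frac{4k^2\pi^2}{(k^2\pi^2-w^2)^2}.
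\]
The series shows that $h(Y)\ge h(0)\ge h(iX)$. Thus $\varrho$ increases, and the derivative of the energy can change sign only from positive to negative. The minimum is therefore at an endpoint, which gives \eqref{uniform_formula}.

(b) If the threshold is $E>0$, each factor $\Omega_\nu$ contains the open disc of radius $r=\sqrt{2E}$ about the origin. Hence $|\Omega_\nu|\ge2\pi E$. Lemma~\ref{lem_domain}(a) also gives $\nu(\R)\ge\tau^2r^2$, so $|\Omega_\nu|\ge2\pi E\tau$ by \eqref{area}. This proves the upper bound.

For $\tau\ge1$, take $\nu=\tau^2r^2\delta_0$. By Lemma~\ref{lem_domain}(a), (c) and \eqref{area}, $D_\nu$ is the disc $\{|z|<\tau r\}$, and the bound is attained. For $\tau<1$, use the construction in Theorem~\ref{thm_analytic}(a). Here $q=1$ and $Q=\cosh t$, so it works for every $\tau<1$, with $\tanh t_\tau=\tau$. On the top side of $B$,
\[
    Z_+=r\sqrt{1-\tau^2}\cos\theta,\qquad\re\Xi=\frac{r\sin\theta}{\sqrt{1-\tau^2}}.
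\]
Thus \eqref{recipe} becomes \eqref{semicircle}, and $\Omega_{\nu_E}=\{x^2+\xi^2<2E\}$.

(c) The $b_j$ are distinct, since an equality $b_j=b_k$ with $j\ne k$ would make $e^i$ algebraic. Fix $s>0$. The pairs $(\hbar j,\ j\bmod2\pi)$ with $j\le s/\hbar$ become equidistributed in $[0,s]\times[0,2\pi)$. The points $\sqrt\hbar\,b_j$ with $j\le s/\hbar$ therefore have a limiting measure that is a mixture of arcsine laws. Its density is
\[
    \frac{2\tau}\pi\int_0^s\frac{\one_{\{2\sigma(1-\tau^2)>x^2\}}}{\sqrt{2\sigma(1-\tau^2)-x^2}}\dd\sigma,
\]
so it is the measure $\nu_s$ of \eqref{semicircle}.

Now let $s_1,\dots,s_d>0$ have sum at most $E$. The dictionary contains the tensor grid with indices $j_l\le s_l/\hbar$, which fills the polydisc $\prod_l\{x_l^2+\xi_l^2<2s_l\}$ by Theorem~\ref{thm_fill}. These open polydiscs cover $\{p<E\}$, so (F1) follows by compactness. Since $N\sim(E/\hbar)^d/d!$, we have (F2). Finally, the dictionary is contained in the tensor grid with indices $j_l\le E/\hbar$, from which it inherits (F3).
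\end{proof}

\section{Worked example}\label{sec_example}

The experiment in \cite[Sec.~5]{BC} uses the operator $(-\Delta+|x|^2)/2$ in two dimensions, with bumps $e^{-3|x-a|^2}$ centered on a uniform $20\times20$ grid in $[-4,4]^2$. Dividing lengths by $\sqrt{20}$ and energies by $20$ gives the setting of Theorem~\ref{thm_oscillator}(a) with $\tau=1/6$ and $n=20$.

Taking $L\sqrt n=4$ in \eqref{uniform_formula} gives a threshold of about $10.5$ in the original units, and $\eta N\approx55$. If each center is instead assigned a full grid cell, then $L\sqrt n=80/19$, and the values are about $11.3$ and $64$. The two conventions agree as $n\to\infty$. Boull\'e and Colbrook report good agreement up to the $50$th eigenvalue, which has energy $10$. This comparison is only indicative, since \eqref{uniform_formula} is asymptotic and their computation uses finite quadrature on a truncated domain.

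Table~\ref{tab} lists what the same bumps achieve with other centers. Since $X\coth X$ increases and $Y\cot Y$ decreases, $\arcosh^2(e^t)$ is convex in $t$ and $\arccos^2(e^{-t})$ is concave. After division by $t$, the first increases and the second decreases. The best uniform grid therefore makes the two terms in \eqref{uniform_formula} equal, which happens at $t\approx8.73$.

\begin{table}[ht]
\centering
\caption{Limiting proportion of correct eigenvalues for the two-dimensional oscillator with $\tau=1/6$, evaluated from Theorem~\ref{thm_oscillator}.}\label{tab}
\medskip
\begin{tabular}{l|c}
\hline
Centers & Efficiency $\eta$\\
\hline
Uniform grid with the proportions of \cite{BC} & $0.14$--$0.16$\\
Best uniform grid & $0.36$\\
Best tensor grid & $1/2$\\
Centers of Theorem~\ref{thm_oscillator}(c) & $1$\\
\hline
\end{tabular}
\end{table}

In the original units, the last row is a single nested dictionary, with centers $(b_j,b_k)$ ordered by $j+k$. For every $\gamma\in(0,1)$, the dictionary with $j+k\le n$ computes the first $\lfloor(1-\gamma)N\rfloor$ eigenvalues with error $O(e^{-c\sqrt N})$, by Theorem~\ref{thm_threshold}(a). Like all our results, this concerns the large-data limit in exact arithmetic. Gram matrices of Gaussian dictionaries can be severely ill-conditioned, and we have not estimated the quadrature accuracy or the precision needed to reach these limits.

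\end{document}
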